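# Minimax Bandit Regret against Opponents with Finitely Many Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Over long horizons, the minimax expected regret of the $K$-armed bandit is of order $\sqrt{nK}$ against oblivious adversaries and $\sqrt{nK\log K}$ against non-oblivious ones. This work determines the minimax rate in an unknown repeated game, the setting that motivates non-oblivious adversaries. The opponent has $M$ actions and sees the whole past. The forecaster knows $n$, $K$ and $M$, and observes only its own noisy reward in $[0,1]$. For all $n\ge K\ge2$ and $M\ge4$, the minimax expected regret is, up to universal constants,

$$\min\Big\{n,\sqrt{nK\log(8+d)}\Big\},\qquad d=\min\Big\{K,\ \tfrac nK\log(2M),\ M\log\big(2\min(K,\tfrac nK)\big)\Big\}.$$

In particular, for any fixed $M\ge4$ and $n\ge K^2$, the rate is $\sqrt{nK\log\log K}$, strictly between the two classical rates. The upper bound is attained by an implicitly normalized forecaster which forgives each arm a limited amount of estimated loss. We also show that the minimax rates for different $M$ cannot all be attained by one forecaster.

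**Keywords:** adversarial bandits, minimax rate, non-oblivious adversary, unknown repeated game, high probability bound.

## 1. Introduction

We first describe the game and place its opponents among the usual adversaries of the bandit problem. A summary of the known bounds and of our results follows. Throughout, $a\lesssim b$ means that $a$ is at most a universal constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$.

### 1.1 The Prediction Task

A forecaster repeatedly plays a matrix game that it does not know, and learns nothing but its own rewards. This problem goes back to Baños (1968) and Megiddo (1980), and is one of the original applications of the adversarial bandit (Auer et al., 2002). The protocol is given in Figure 1.

> **Known parameters:** the number of arms $K$, of rounds $n$ and of opponent actions $M$, with $n\ge K\ge2$.
>
> **Unknown parameter:** a matrix $A\in[0,1]^{K\times M}$, fixed before the play.
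>
> For $t=1,\dots,n$:
>
> 1. The forecaster draws an arm $I_t$.
> 2. Without seeing this draw, the opponent picks a distribution $y_t$ on $\{1,\dots,M\}$. It may use $A$, all past arms and rewards, and private randomness. Let $g_t=Ay_t$.
> 3. The forecaster observes only a reward $X_t\in[0,1]$, whose conditional mean given the past, $y_t$ and $I_t$ is $g_{I_t,t}$.
>
> *Figure 1: The unknown $K\times M$ game.*

The regret and its minimax value are

$$R_n=\max_{1\le i\le K}\sum_{t=1}^n\big(g_{i,t}-g_{I_t,t}\big),\qquad V(n,K,M)=\inf\sup\mathbb ER_n .$$

The infimum is over forecasters, and the supremum is over matrices, opponents and reward distributions.

### 1.2 The Different Opponents

For $M=1$ the mean rewards never change, as in the stochastic bandit. For $M\ge2^K$ the columns may include all vertices of $[0,1]^K$, so the opponent can imitate any non-oblivious adversary. The parameter $M$ thus interpolates between the stochastic and the general adversaries of Audibert and Bubeck (2010). It limits the moves of the opponent, but not its information or memory.

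### 1.3 Known Regret Bounds

Audibert and Bubeck (2010) introduced the Implicitly Normalized Forecaster (INF). They bounded its expected regret by $O(\sqrt{nK})$ against oblivious adversaries and, with another tuning, by $O(\sqrt{nK\log K})$ against general ones. Their Remark 14 conjectures that the second rate is optimal. Bacchiocchi, Cesari and Colomboni (2026) proved a lower bound of this order for long horizons. Their adversary gives a bonus to a constant fraction of the arms and withdraws it arm by arm, so it chooses among exponentially many mean reward vectors.

| Opponent | Lower bound | Upper bound |
|---|---|---|
| Stochastic or oblivious | $\sqrt{nK}$ | $\sqrt{nK}$ |
| Non-oblivious, fixed number of actions | $\sqrt{nK}$ | $\sqrt{nK\log K}$ |
| Non-oblivious, unrestricted | $\sqrt{nK\log K}$ | $\sqrt{nK\log K}$ |

*Table 1: Previous bounds on the minimax expected regret, for large $n$.*

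To our knowledge, nothing better was known for the middle line of Table 1. Under full information, rewards of low rank allow regret bounds independent of $K$ (Hazan et al., 2016), which might suggest that the logarithm disappears for fixed $M$. Other work on matrix games concerns weaker benchmarks, such as the value or the pure maximin value (O'Donoghue et al., 2021; Ito et al., 2026), or self-play with full information (Tsuchiya, 2026).

We will use the classical lower bound: for $n\ge K\ge2$, every forecaster satisfies

$$\mathbb ER_n\gtrsim\sqrt{nK}\tag{1}$$

on some stochastic bandit with Bernoulli rewards (Auer et al., 2002; Audibert and Bubeck, 2010, Theorem 30 and its proof).

### 1.4 Contributions of This Work

Set

$$r=\frac nK,\qquad z=\min(K,r),\qquad d=\min\{K,\ r\log(2M),\ M\log(2z)\}.$$

Our main result, Theorem 7, is that for all $n\ge K\ge2$ and $M\ge4$,

$$V(n,K,M)\asymp\min\Big\{n,\sqrt{nK\log(8+d)}\Big\}.$$

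| Opponent actions | Horizon | $V(n,K,M)$ |
|---|---|---|
| fixed $M\ge4$ | $n\ge K^2$ | $\sqrt{nK\log\log K}$ |
| fixed $M\ge4$ | $K\le n\le K^2$ | $\sqrt{nK\log\log(n/K)}$ |
| $4\le M\le K$ | $n\ge K^2$ | $\sqrt{nK\log(M\log K)}$ |
| $M=K$ | $K\log\log K\le n\le K^2$ | $\sqrt{nK\log(\frac nK\log K)}$ |

*Table 2: Special cases of Theorem 7. Logarithms are read as at least 1.*

Neither entry in the middle line of Table 1 is therefore the right one. Four actions suffice to make a non-oblivious opponent stronger than every oblivious adversary, by an unbounded factor. On the other hand, the full factor $\sqrt{\log K}$ requires $M$ to be at least a power of $K$.

The upper bound combines two ideas. First, the arms that lead the forecaster form a half-space section of the rows of $A$. They are therefore few at any time, and only their subsequent estimation errors have to be controlled. Secondly, a limited rebate on the estimated losses prevents the opponent from exploiting earlier errors. The limit keeps the resulting logarithmic factor bounded as $n$ grows.

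The lower bound for four actions uses a new opponent. It finds arms that have been mistaken for bad ones, promotes them one at a time, and conceals these attempts among fake ones.

We also quantify the cost of not knowing $M$. For instance, every forecaster with regret $O(\sqrt{nK})$ on stochastic bandits has regret $\Omega(\min\{n,\sqrt{nK}\log K\})$ against some unrestricted adversary. Hence no single forecaster achieves both expected regret bounds in Theorem 13 of Audibert and Bubeck (2010).

### 1.5 Outline

Section 2 defines the forecaster and Section 3 bounds its regret. Section 4 states two lower bounds, and Section 5 derives the minimax rate and its consequences. The longer proofs are in Appendices A and B.

## 2. The Implicitly Normalized Forecaster with a Rebate

The forecaster is described in Figure 2. It works with the losses $\ell_{i,t}=1-g_{i,t}$.

> **Parameter:** $L\ge2$. Set
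> $$\rho=\sqrt{nKL},\qquad\beta=\sqrt{\frac L{nK}},\qquad\psi(u)=\frac1K\Big(\frac\rho u\Big)^L .$$
> Let $B=e^L\rho$ if $e^L\rho<n$, and $B=+\infty$ otherwise. Start from $u_{i,1}=\rho$, $F_{i,0}=0$ and $C_0=0$.
>
> For $t=1,\dots,n$:
>
> 1. Draw $I_t$ with probabilities $p_{i,t}=\psi(u_{i,t})$.
> 2. Estimate the losses by $v_{i,t}=\dfrac{\mathbb 1_{I_t=i}}\beta\log\Big(1+\dfrac{\beta(1-X_t)}{p_{i,t}}\Big)$.
> 3. Grant the rebates $f_{i,t}=\min\{B-F_{i,t-1},\ (u_{i,t}+v_{i,t}-e\rho)_+\}$, and let $F_{i,t}=F_{i,t-1}+f_{i,t}$.
> 4. Let $u_{i,t+1}=u_{i,t}+v_{i,t}-f_{i,t}-c_t$, where $c_t$ is such that these numbers are positive and $\sum_i\psi(u_{i,t+1})=1$. Let $C_t=C_{t-1}+c_t$.
>
> *Figure 2: INF with a rebate.*

Note that $\beta\rho=L$ and $\beta nK=\rho$. The number $c_t$ exists and is unique by monotonicity and continuity. By induction on $t$, we have $0\le f_{i,t}\le v_{i,t}$ and $c_t\ge0$, and

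$$F_{i,t}<B\quad\Longrightarrow\quad u_{i,t+1}\le e\rho,\ \text{ that is, }\ p_{i,t+1}\ge\varphi:=e^{-L}/K.\tag{2}$$

Without step 3, this is the Poly INF of Audibert and Bubeck (2010) with exponent $L$, applied to the loss version of their logarithmic estimate. Keeping the probabilities above a floor is a classical way to forget the past (Herbster and Warmuth, 1998). However, a permanent floor $\varphi$ may cost $nK\varphi$, which is too much for large $n$. Here the floor of an arm is removed once it has received a total rebate of $B$. By then the rebate is large enough to cover its estimation error.

For $0\le s\le t\le n$, define

$$S_i(s,t)=C_t-C_s-\sum_{k=s+1}^t\ell_{i,k},\qquad E_i(s,t)=\sum_{k=s+1}^t(v_{i,k}-\ell_{i,k}),\qquad W=\sum_{t=1}^n\sum_{i=1}^Kv_{i,t}.$$

The first inequality below allows us to treat $S_i$ as the regret with respect to arm $i$.

**Lemma 1 (Deterministic bounds)** *For every arm $i$ and all $s\le t$,*

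$$\sum_{k=1}^n(1-X_k)\le C_n+4\rho+4\beta W,\tag{3}$$

$$S_i(0,n)\le\rho-F_{i,n}+E_i(0,n),\tag{4}$$

$$S_i(s,t)\le e\rho+E_i(s,t)\qquad\text{if }F_{i,s}<B,\tag{5}$$

$$S_i(s,t)\le\rho+t-s.\tag{6}$$

The proof is in Appendix A.1. Let $\mathcal F_t$ denote the history of both players up to the end of round $t$. The next lemma bounds the total error of a set of arms at the same price as the error of one arm. Neu (2015) used an inequality of this kind for implicit exploration.

**Lemma 2 (Joint deviations)** *For every $\mathcal F_s$-measurable set of arms $H$ and every $\lambda>0$,*

$$\mathbb P\Big(\exists t\ge s:\ \beta\sum_{i\in H}E_i(s,t)\ge\lambda\ \Big|\ \mathcal F_s\Big)\le e^{-\lambda}.$$

**Proof** Only one arm is drawn in each round. Thus, given $\mathcal F_{t-1}$ and $y_t$, the expectation of $\exp(\beta\sum_{i\in H}v_{i,t})$ equals $1+\beta\sum_{i\in H}\ell_{i,t}$, which is at most $\exp(\beta\sum_{i\in H}\ell_{i,t})$. The claim is the maximal inequality for the nonnegative supermartingale $\exp(\beta\sum_{i\in H}E_i(s,t))$. ∎

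## 3. Upper Bounds

**Theorem 3 (INF with a rebate in the unknown game)** *Let $n\ge K\ge2$, $M\ge1$ and $L\ge\log(8+\min\{d,\log K\})$. In any $K\times M$ game, against any opponent, and for any $\delta\in(0,1)$, the forecaster of Figure 2 satisfies with probability at least $1-\delta$*

$$R_n\lesssim\sqrt{\frac{nK}L}\Big(L+\log\frac{8+d}\delta\Big).$$

*Consequently $\mathbb ER_n\lesssim\sqrt{nK/L}\,\big(L+\log(8+d)\big)$.*

The forecaster does not depend on $\delta$. The proof is in Appendix A.2, and we outline it here for fixed $M$ and $L$ of order $\log\log K$.

Call an arm a leader when $S_i$ exceeds $6\rho$. Every leader has a large estimation error, and there are only $K^{O(M)}$ possible sets of leaders. By Lemma 2, there are thus $O(M\log K)$ leaders at any time.

Now inspect the game on a grid of polylogarithmically many times. The floor (2) prevents $S_i$ from rising by more than $O(\rho)$ between two inspections. After an arm is first seen among the leaders, (5) bounds its further progress by its *future* estimation error. The final union bound therefore involves polylogarithmically many events instead of $K$.

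## 4. Lower Bounds

Both theorems of this section use Bernoulli rewards. They are proved in Appendix B.

**Theorem 4 (Opponents with four actions)** *For $n\ge K\ge2$ and $M\ge4$,*

$$V(n,K,M)\gtrsim\sqrt{nK\log\big(8+\log(2z)\big)}.$$

In the construction most arms are bad, so the forecaster can afford only a few draws of each arm that looks bad. Some neutral arms look bad by chance. In each of a polylogarithmic number of time windows, the opponent either promotes one such arm or only pretends to. It abandons the attempt if the arm is drawn too often, and one undetected attempt suffices. Choosing an underestimated arm is the heuristic in Remark 14 of Audibert and Bubeck (2010). The repetition and the fake attempts make it work against every forecaster with only four actions.

For the second bound, let

$$d_0=\min\{K,\ M,\ r\log(2M)\}.$$

**Theorem 5 (Opponents with many actions)** *Let $n\ge K\ge2$ and $R\ge\sqrt{nK}$. Assume that a forecaster has $\mathbb ER_n\le R$ on every stochastic bandit with Bernoulli rewards. Then, for every $M\ge1$, there are a $K\times M$ game and an opponent for which*

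$$\mathbb ER_n\gtrsim\min\Big\{n,\ \frac{nK\log(8+d_0)}R\Big\}.$$

The proof borrows from Bacchiocchi et al. (2026) the idea of withdrawing a bonus after a fixed number of draws. We give the bonus to few arms. The opponent then needs few actions, and the play is nearly indistinguishable from a stochastic one. Gerchinovitz and Lattimore (2016) proved a trade-off of similar form between the expected regret and its tail.

**Remark 6** Mixed actions are only a convenience in the minimax lower bound. With Bernoulli rewards, the opponent can draw a column from $y_t$ and forget it, without changing the law of the play. Measuring the regret with the drawn columns changes its expectation by at most $\sqrt{(n\log K)/2}$, by Hoeffding's lemma. This is negligible for large $K$, and (1) covers bounded $K$.

## 5. The Minimax Rate

**Theorem 7 (Minimax regret in the unknown game)** *For all $n\ge K\ge2$ and $M\ge4$,*

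$$V(n,K,M)\asymp\min\Big\{n,\sqrt{nK\log(8+d)}\Big\}.$$

**Proof** The upper bound follows from $R_n\le n$ and Theorem 3 with $L=\log(8+d)$.

For the lower bound, let $V'$ be the worst-case expected regret of a forecaster. Stochastic bandits are games with identical columns, so Theorem 5 applies with $R=\max(V',\sqrt{nK})$. By (1) we have $R\lesssim V'$, hence

$$V'\gtrsim\min\big\{n,\sqrt{nK\log(8+d_0)}\big\}.$$

We conclude with Theorem 4 and the inequality $8+d\le(8+d_0)(8+\log(2z))$. ∎

When $L\ge\log(8+\log K)$, the hypothesis of Theorem 3 holds for all $M$ at once.

**Corollary 8 (Unknown number of actions)** *Let $n\ge K\ge2$ and $R\ge\sqrt{nK\log(8+\log K)}$. With $L=R^2/(nK)$, the forecaster of Figure 2 satisfies, for every $M$,*

$$\mathbb ER_n\lesssim R+\frac{nK\log(8+d_0)}R .$$

**Proof** Use Theorem 3 and $8+d\le(8+d_0)(8+\log K)$. ∎

By Theorem 5, the second term, when smaller than $n$, is unavoidable for any forecaster with stochastic regret $O(R)$.

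**Corollary 9 (Learning in general games)** *Consider a game with $P\ge2$ players, each having $K$ actions and observing only its own reward in $[0,1]$. Suppose that each runs the forecaster of Figure 2 for $n\ge K$ rounds with $L=\log(8+rP\log(2K))$. With probability at least $2/3$, the empirical distribution of play is an $\varepsilon$-coarse correlated equilibrium with $\varepsilon\lesssim\sqrt{KL/n}$.*

**Proof** The equilibrium error is at most the largest regret divided by $n$. Apply Theorem 3 to each player, with $M=K^{P-1}$ and $\delta=1/(3P)$. ∎

**Remark 10** Theorem 3 also holds for $M\in\{2,3\}$, but we do not determine the rate in these two cases. The proof of Theorem 4 uses the facts that the opponent sees past rewards and that its own actions are hidden. No numerical constant has been optimized.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 1

The update rule gives

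$$S_i(s,t)=u_{i,s+1}-u_{i,t+1}-(F_{i,t}-F_{i,s})+E_i(s,t).$$

Together with $u_{i,t+1}>0$ and (2), this proves (4) and (5).

Let $\Phi(u)=\sum_iu_i\psi(u_i)/(L-1)$ and $\Phi_t=\Phi(u_t)$. The function $\Phi$ is convex, with partial derivatives $-\psi(u_i)$. Its second derivatives $\beta\psi(u_i)(K\psi(u_i))^{1/L}$ are decreasing in $u_i$. By Jensen's inequality,

$$0\le\Phi_t=\frac\rho{L-1}\sum_ip_{i,t}(Kp_{i,t})^{-1/L}\le\rho .$$

Write $p,v,f$ for the coordinates of $p_t,v_t,f_t$ at $I_t$, and note that $pv\le1$. Convexity at $u_t$ gives

$$\Phi_{t+1}\ge\Phi_t-p(v-f)+c_t\ge\Phi_t-1+c_t .$$

Summing yields $C_t-C_s\le\rho+t-s$, which proves (6).

Convexity at $u_{t+1}$, followed by Taylor's formula at $u_t$, gives

$$\Phi_{t+1}-c_t\le\Phi(u_t+v_t-f_t)\le\Phi_t-p(v-f)+\frac\beta2p(Kp)^{1/L}v^2 .$$

Since $(Kp)^{1/L}\le1+Kp$, the last term is at most $\beta(v+K)/2$. Moreover, $x-\log(1+x)\le\frac x2\log(1+x)$ for $x\ge0$, so $1-X_t\le pv+\beta v/2$. Summing over the rounds, we obtain

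$$\sum_t(1-X_t)\le C_n+\frac32\rho+\beta W+\sum_{t,i}p_{i,t}f_{i,t}.\tag{7}$$

It remains to bound the cost of the rebates. If $f>0$ and $p\ge\beta$, then $v\le1/\beta=\rho/L$, so $u_{I_t,t}>\rho(e-1/L)$. In that case $p\le\varphi(1-\frac1{eL})^{-L}\le2\varphi$. Thus $pf\le\beta v+2\varphi f$ in all cases, and the last sum in (7) is at most $\beta W+2\varphi\sum_iF_{i,n}$.

If $B$ is finite, then $\varphi\sum_iF_{i,n}\le\varphi KB=\rho$. Otherwise $\varphi\le\rho/(nK)=\beta$, and $\varphi\sum_iF_{i,n}\le\beta W$. This proves (3). ∎

### A.2 Proof of Theorem 3

We may assume that $\varepsilon:=\rho/n\le1$, since otherwise the bound is trivial. Note that $\varepsilon^{-2}\le r$ and $\beta\le1$. Put

$$\lambda=\log(1/\delta),\qquad Q=L+\log(8+d)+\lambda .$$

We prove that $R_n\lesssim Q/\beta$ with probability at least $1-6\delta$. Replacing $\delta$ by $\delta/6$ gives the first claim, and integrating the tail gives the second.

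**First step: Reduction to representative arms.**

Partition $[0,1]^M$ into $\lceil1/\varepsilon\rceil^M$ cubes of side at most $\varepsilon$. For each cube containing a row of $A$, keep one such arm. The resulting deterministic set $\mathcal K_0$ satisfies

$$\log|\mathcal K_0|\le\min\{\log K,\ M\log(2r)\}\le M\log(2z).\tag{8}$$

Some arm of $\mathcal K_0$ has cumulative loss within $\varepsilon n=\rho$ of the best one.

By Lemma 2, $\beta W\le\rho+\lambda$ with probability at least $1-\delta$. By the Hoeffding–Azuma inequality, with probability at least $1-\delta$,

$$\sum_t(X_t-g_{I_t,t})\le\sqrt{n\lambda/2}\le\rho+\lambda/\beta .$$

In view of (3), it is enough to show that, with probability at least $1-4\delta$,

$$\max_{i\in\mathcal K_0}S_i(0,n)\lesssim Q/\beta.\tag{9}$$

If $\log|\mathcal K_0|\le Q$, this follows from (4), Lemma 2 and a union bound. We assume from now on that $\log|\mathcal K_0|>Q$. In particular $d<K$.

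**Second step: Counting level sets.**

For a nonempty set of arms $\mathcal K$, let $h(\mathcal K)$ be the logarithm of the smallest size of a family $\mathcal H$ with the following property. For each distribution $y$ and each real $a$, some $H\in\mathcal H$ satisfies

$$\{i\in\mathcal K:(Ay)_i>a+2\varepsilon\}\subseteq H\subseteq\{i\in\mathcal K:(Ay)_i>a\}.$$

We claim that

$$h(\mathcal K)\le\min\big\{(M+1)\log(|\mathcal K|+1),\ \ 4r\log(2M)\log(2|\mathcal K|)\big\}.\tag{10}$$

Half-spaces of $\mathbb R^M$ have VC dimension $M+1$. They therefore cut out at most $(|\mathcal K|+1)^{M+1}$ subsets of the rows (Sauer, 1972), which gives the first bound.

The second bound uses the sampling argument of Althöfer (1994) and Lipton and Young (1994). Let $\hat y$ be the empirical distribution of $k=\lceil\varepsilon^{-2}\log(2|\mathcal K|)\rceil$ draws from $y$. By Hoeffding's inequality, with positive probability $|(A\hat y)_i-(Ay)_i|\le\varepsilon$ for all $i\in\mathcal K$. The set $H=\{i\in\mathcal K:(A\hat y)_i>a+\varepsilon\}$ is then suitable, and there are at most $M^k(|\mathcal K|+1)$ sets of this form.

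**Third step: There are few leaders.**

Assume that $s=0$ or $B=+\infty$, so that (5) holds for every arm. For an $\mathcal F_s$-measurable set $\mathcal K$, define the leaders

$$\mathcal L(\mathcal K,s,t)=\{i\in\mathcal K:\ S_i(s,t)>6\rho\}.$$

Let $\bar y$ be the average of $y_{s+1},\dots,y_t$. Then $S_i(s,t)$ equals $(t-s)(A\bar y)_i$ plus a term independent of $i$. Hence some $H\in\mathcal H$ contains all the leaders and contains only arms with $S_i(s,t)>4\rho$.

By (5), each arm of $H$ has $\beta E_i(s,t)>\beta\rho\ge1$. Lemma 2 and a union bound over $\mathcal H$ give, for $D>0$,

$$\mathbb P\big(\exists t:\ |\mathcal L(\mathcal K,s,t)|\ge D\ \big|\ \mathcal F_s\big)\le e^{h(\mathcal K)-D}.\tag{11}$$

**Fourth step: Progress between two inspections.**

Let $\tau=\lceil ne^{-4L}\rceil$, and let the grid $\mathcal T$ consist of $n$ and the multiples of $\tau$ in $[0,n]$. Then $|\mathcal T|\le e^{5L}$. Call arm $i$ *steady* if $S_i(s,s')\le4\rho$ for all consecutive grid points $s<s'$.

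If $\tau\le\rho$, every arm is steady by (6). We claim that in any case

$$\mathbb P\big(F_{i,n}<B\text{ and }i\text{ is not steady}\big)\le\exp(-2e^L).\tag{12}$$

Suppose that $\tau>\rho$, which implies $\tau\le2ne^{-4L}$. Let $Y_t=\mathbb 1_{p_{i,t}\ge\varphi}(v_{i,t}-\ell_{i,t})$. When $p_{i,t}\ge\varphi$, the estimate $v_{i,t}$ is at most $1/\varphi$. Its conditional mean is at most $\ell_{i,t}$, and its conditional second moment is at most $1/\varphi$. For $0<\xi\le\varphi$, the conditional expectation of $e^{\xi Y_t}$ is therefore at most $e^{\xi^2/\varphi}$.

Taking $\xi=\varphi\rho/(2\tau)$, we find that the sum of the $Y_t$ between consecutive grid points exceeds $\rho$ with probability at most

$$\exp\Big(-\frac{\varphi\rho^2}{4\tau}\Big)\le\exp\Big(-\frac{Le^{3L}}8\Big)\le\exp(-13e^L).$$

If $F_{i,n}<B$, this sum equals $E_i(s,s')$ by (2). Inequality (12) follows from (5) and a union bound over the grid.

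We will use steadiness as follows. Let $s\in\mathcal T$, and let $i\in\mathcal K$ be steady. Considering the first grid point at which $i$ is a leader, we see that

$$S_i(s,n)\le6\rho,\quad\text{or}\quad S_i(s,n)\le10\rho+S_i(s',n)\ \text{ for some }s'\in\mathcal T,\ s'>s,\text{ with }i\in\mathcal L(\mathcal K,s,s').\tag{13}$$

Below, a set of leaders that violates its stated size bound is replaced by the empty set before Lemma 2 or (11) is applied to it. This preserves measurability, and changes nothing on the event under consideration.

**Fifth step: The case $\log|\mathcal K_0|\le e^L$.**

Here $\lambda<e^L$, so $\exp(-e^L)\le\delta$. Since $d<K$, we have $d=M\log(2z)$ or $d=r\log(2M)$. In both cases (10) gives $h(\mathcal K_0)\lesssim de^L$. Thus $D=h(\mathcal K_0)+\lambda$ satisfies $\log(1+D)\lesssim Q$.

Each of the following statements fails with probability at most $\delta$.

- (a) Every $i\in\mathcal K_0$ has $E_i(0,n)\le B$. This follows from Lemma 2 and $\beta B\ge2e^L$.
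- (b) Every $i\in\mathcal K_0$ with $F_{i,n}<B$ is steady, by (12).
- (c) $|\mathcal L(\mathcal K_0,0,s)|<D$ for all $s$, by (11).
- (d) $\beta E_i(s,n)\le\lambda+5L+\log(1+D)$ for all $s\in\mathcal T$ and $i\in\mathcal L(\mathcal K_0,0,s)$. This follows from Lemma 2, applied conditionally on $\mathcal F_s$.

Suppose that all four hold, and let $i\in\mathcal K_0$. If $F_{i,n}=B$, then $S_i(0,n)\le\rho$ by (4) and (a). Otherwise $i$ is steady, and (13), (5) and (d) give

$$S_i(0,n)\le13\rho+\frac{\lambda+5L+\log(1+D)}\beta .$$

This proves (9).

**Sixth step: The case $\log|\mathcal K_0|>e^L$.**

Now $\log K>e^L$, so the hypothesis on $L$ gives $8+d\le e^L$. By (8), $d\ne M\log(2z)$, hence $d=r\log(2M)$. It follows that $n/\rho\le\sqrt r\le e^L$. Therefore $B=+\infty$ and $\tau\le\rho$, and all arms are steady.

We apply the third step twice. Let $D_1=h(\mathcal K_0)+\lambda$. By (8) and the first bound in (10), $\log(2+2D_1)\lesssim e^L+\lambda$. With probability at least $1-\delta$, all the sets $\mathcal K_s=\mathcal L(\mathcal K_0,0,s)$, $s\in\mathcal T\setminus\{0\}$, have fewer than $D_1$ elements.

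By the second bound in (10), any nonempty set of this size has $h\lesssim e^L(e^L+\lambda)$. Apply (11) at each grid point. We obtain a number $D_2$ with $\log(1+D_2)\lesssim Q$ such that, except with further probability $\delta$, all the sets $\mathcal L(\mathcal K_s,s,s')$ have fewer than $D_2$ elements.

Finally, Lemma 2 shows that, except with further probability $\delta$,

$$\beta E_i(s',n)\le\lambda+10L+\log(1+D_2)$$

for all grid points $0<s<s'$ and all $i\in\mathcal L(\mathcal K_s,s,s')$. Using (13) twice and then (5), we get

$$S_i(0,n)\le23\rho+\frac{\lambda+10L+\log(1+D_2)}\beta$$

for every $i\in\mathcal K_0$. This proves (9). ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 A Random Game

Both proofs use the following construction, with $K\ge4$ and $0<\Delta\le1/4$. Arm 1 has constant mean $1/2$. There is a set of at most $K/4$ *types*, each of which is a possible row of $A$. Each type is *present* with probability $1/2$, independently of the others. The present types are placed uniformly at random on distinct arms of $\{2,\dots,K\}$. The other arms in this set are *blank* and have constant mean $1/2-\Delta$. Rewards are Bernoulli.

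Let $\omega$ be the configuration and $\nu(\omega)\ge K/2$ its number of blank arms. It suffices to bound the regret from below on average over $\omega$.

If the type $\theta$ is absent and the arm $j$ is blank, let $\omega^{\theta,j}$ be obtained by placing $\theta$ on $j$. Then

$$\mathbb P(\omega^{\theta,j})=\mathbb P(\omega)/\nu(\omega).\tag{14}$$

We write $T_j$ for the total number of draws of arm $j$. We let $J$ be a uniformly chosen blank arm, independent of the play given $\omega$.

**Lemma 11** *Let $j$ be a blank arm, with mean $\mu=1/2-\Delta$. Let $\mu_t\in[1/4,3/4]$ be determined before the draw of round $t$, with $|\mu_t-\mu|\le a$. Consider the $T$ rewards obtained from $j$ in a fixed time interval, and let $\Lambda$ be their likelihood ratio under the means $\mu_t$ relative to $\mu$. Then*

$$\mathbb P\big(\Lambda<e^{-6a^2T}/100\big)\le1/100 .$$

**Proof** The inverse of each factor of $\Lambda$ has conditional mean $1+\frac{(\mu_t-\mu)^2}{\mu_t(1-\mu_t)}\le e^{6a^2}$. Thus $\mathbb E[\Lambda^{-1}e^{-6a^2T}]\le1$, and Markov's inequality applies. ∎

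### B.2 Proof of Theorem 4

By repeating columns, we may take $M=4$. By (1), we may assume that $z$ exceeds a large universal constant.

**First step: The matrix.**

Set

$$w=\lfloor(\log z)^{1/3}\rfloor,\qquad m=w^w,\qquad\kappa=(wm)^{-3},\qquad\tau=\lfloor n/w\rfloor,$$

$$N=\frac{200\tau}K,\qquad\Delta^2=\frac{w\log w}{48N},\qquad\pi=\frac{e^{-6\Delta^2N}}{100}=\frac{w^{-w/8}}{100}.$$

We have $\Delta^2\le w^3/r$ and $(wm)^{3w+2}=\exp(O(w^2\log w))=z^{o(1)}$. For large $z$, it follows that

$$wm\le\frac K4,\qquad12\Delta(wm)^{3w+2}\le1,\qquad N+w\le\frac\tau8,\qquad\frac n{wm}<\frac\tau4,\qquad\Big(1-\frac\pi2\Big)^m\le\frac1{100}.\tag{15}$$

Divide the first $w\tau$ rounds into $w$ windows of length $\tau$. The types are the integers $\theta\in\{1,\dots,wm\}$. Type $\theta$ belongs to window $k(\theta)=\lceil\theta/m\rceil$, and its row is

$$\Big(\tfrac12,\tfrac12,\tfrac12,\tfrac12\Big)+\frac{\kappa^{k(\theta)}}4\big(0,\,-1,\,\theta,\,-\theta^2\big)\in\big[\tfrac14,\tfrac34\big]^4 .$$

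Let $y^0$ be the first pure action. Let $y^\theta$ give the last three actions the weights $4\Delta\kappa^{-k(\theta)}(\theta^2-1,\,2\theta,\,1)$, and the first action the remaining weight. This is a distribution by (15). Under $y^\theta$, the mean of type $\theta'$ is

$$\frac12+\Delta\kappa^{k(\theta')-k(\theta)}\big(1-(\theta-\theta')^2\big).$$

Thus type $\theta$ has mean $1/2+\Delta$, and every other type has mean at most $1/2$. Types of later windows have mean at least $1/2-\Delta/(wm)$. Under $y^0$, all types have mean $1/2$.

**Second step: The opponent.**

Let $\theta$ belong to window $k$. For an arm $j$, let $\Lambda_{\theta,j}$ be the likelihood ratio of the rewards obtained from $j$ before window $k$, under the means of type $\theta$ relative to the blank mean.

At the start of window $k$, if no earlier window has succeeded, the opponent independently *marks* each type $\theta$ of this window:

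- with probability $\pi$, if $\theta$ is absent;
- with probability $\min(1,\pi/\Lambda_{\theta,j})$, if $\theta$ is present on arm $j$.

The marks of absent types may be drawn before the game starts.

If no type is marked, the opponent plays $y^0$ during the window. Otherwise it plays $y^{\theta_k}$, where $\theta_k$ is the smallest marked type. If $\theta_k$ is present and its arm is drawn more than $N/w$ times in the window, the opponent reverts to $y^0$ for the rest of that window.

The window *succeeds* if $\theta_k$ is present and its arm is drawn at most $N/w$ times in the window. After a success, and after round $w\tau$, the opponent always plays $y^0$.

**Third step: Consequences of a small regret.**

Suppose, for a contradiction, that $\mathbb ER_n\le\Delta\tau/4$. Measure all gains relative to $1/2$. The positive gains of the forecaster sum to at most $w(N/w+1)\Delta\le\Delta\tau/8$.

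Arm 1 gains zero. After a success, the promoted arm ends with a gain of at least $\Delta\tau-\Delta n/(wm)>3\Delta\tau/4$. The probability of a success is therefore less than $1/2$.

Comparison with arm 1 also shows that the expected number of draws of blank arms is at most $\tau$. Hence $\mathbb ET_J\le2\tau/K=N/100$. Writing $T_{j,k}$ for the number of draws of $j$ in window $k$, we get

$$\mathbb P(T_J>N)\le\frac1{100},\qquad\frac1w\sum_{k=1}^w\mathbb P\Big(T_{J,k}>\frac Nw\Big)\le\frac1{100}.\tag{16}$$

**Fourth step: Turning a fake attempt into a real one.**

Let $U_k$ be the event that no window before $k$ succeeds and that $\theta_k$ exists and is absent. Define $U'_k$ in the same way with $\theta_k$ present. By the third step and (15), $\mathbb P(U_k)+\mathbb P(U'_k)\ge0.49$.

A *record* consists of the configuration, the marks of windows $1,\dots,k$, and the arms and rewards before window $k$. Take a record in $U_k$ with $\theta_k=\theta$, and a blank arm $j$. Replace $\omega$ by $\omega^{\theta,j}$ and keep everything else. This gives a record in $U'_k$, and every record in $U'_k$ is obtained exactly once in this way.

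The replacement does not alter the earlier moves of the opponent, the conditional probabilities of the forecaster's choices, or the probabilities of the other marks. It affects only the configuration, the law of the rewards of $j$, and the mark of $\theta$. By (14), the probability of the record is multiplied by

$$\frac1{\nu(\omega)}\cdot\Lambda_{\theta,j}\cdot\frac{\min(1,\pi/\Lambda_{\theta,j})}\pi=\frac1{\nu(\omega)}\min\Big(1,\frac{\Lambda_{\theta,j}}\pi\Big).$$

Summing over $j$ shows that $\mathbb P(U'_k)\le\mathbb P(U_k)$. Hence $\mathbb P(U_k)\ge0.24$.

Now extend the records through window $k$. On histories with $T_{j,k}\le N/w$, the opponent plays $y^\theta$ throughout the window in both configurations, and the window succeeds in the modified one. The ratio of probabilities acquires a factor $\Lambda'_{j,k}$. This is the likelihood ratio of the rewards of $j$ in the window, under mean $1/2+\Delta$ relative to $1/2-\Delta$. Therefore

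$$\mathbb P(\text{window }k\text{ succeeds})\ge\mathbb E\Big[\mathbb 1_{U_k}\min\Big(1,\frac{\Lambda_{\theta_k,J}}\pi\Big)\mathbb 1_{T_{J,k}\le N/w}\,\Lambda'_{J,k}\Big].\tag{17}$$

**Fifth step: Conclusion.**

On $U_k$, the type $\theta_k$ is the smallest absent marked type of window $k$, which is determined before the game. We can thus apply Lemma 11 to that type, with $a=\Delta$. It gives

$$\mathbb P\big(U_k,\ T_J\le N,\ \Lambda_{\theta_k,J}<\pi\big)\le1/100 .$$

Since $24\Delta^2N/w=\frac12\log w$, Lemma 11 with $a=2\Delta$ gives

$$\mathbb P\big(T_{J,k}\le N/w,\ \Lambda'_{J,k}<w^{-1/2}/100\big)\le1/100 .$$

At most one window succeeds. Summing (17) over $k$ and using (16), we obtain

$$1\ge w\,(0.24-0.04)\,\frac{w^{-1/2}}{100},$$

which is false for large $w$. We conclude that

$$\mathbb ER_n>\frac{\Delta\tau}4\gtrsim\sqrt{nK\log w}\gtrsim\sqrt{nK\log\big(8+\log(2z)\big)}.\qquad∎$$

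### B.3 Proof of Theorem 5

**First step: The matrix and the opponent.**

Call a positive integer $m\le K^{1/3}$ admissible if $2^m\le M$, or if $m$ is a power of two with $m\le\min(M/2,\sqrt r)$. Let $m$ be the largest admissible integer, with $m=1$ if there is none. Since $d_0\le\min(K,M,r)\cdot\min(K,1+\log M)$, we have $\log(8+d_0)\lesssim1+\log m$.

If $m$ is bounded by a universal constant, the claim follows from (1) and $R\ge\sqrt{nK}$. We thus assume that $m$ is large, and set

$$\Delta=\min\Big\{\frac14,\ 10^{-6}\frac{K\log m}R\Big\},\qquad N=\Big\lceil\frac{20000}K\min\Big(\frac R\Delta,n\Big)\Big\rceil .$$

Then $\alpha:=e^{24\Delta^2N}\le5\sqrt m$ and $mN\le n/4$.

We use $m$ types. We choose their rows so that the opponent can give them any vector of means $\frac12+x$ with $x\in\{-\Delta,\Delta\}^m$. If $2^m\le M$, take these vectors as columns.

Otherwise, take the $2m$ columns $\frac12\pm\Delta\sqrt m\,h_l$, where $h_1,\dots,h_m$ are the columns of a Hadamard matrix. Their entries lie in $[0,1]$, because $m\le\sqrt r$ and $R\ge\sqrt{nK}$. The coefficients of $x$ in the basis $(\Delta\sqrt m\,h_l)$ have Euclidean norm $m^{-1/2}$, hence $\ell_1$ norm at most 1. So $\frac12+x$ lies in the convex hull of the columns.

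The opponent gives each present type the mean $1/2+\Delta$ until its arm has been drawn $N$ times, and the mean $1/2-\Delta$ afterwards. A present type *survives* if its arm is drawn fewer than $N$ times in total. Let $G$ be the event that some type survives. Then

$$\mathbb ER_n\ge\Delta n\,\mathbb P(G)-\Delta mN\ge\Delta n\big(\mathbb P(G)-\tfrac14\big).$$

It suffices to prove that $\mathbb P(G)\ge1/2$.

**Second step: Comparison with a stochastic bandit.**

Let $\mathbb P_0$ be the law of the arms and rewards when all of $2,\dots,K$ are blank. Let $\Lambda_j$ be the likelihood ratio of the first $\min(T_j,N)$ rewards of arm $j$, under mean $1/2+\Delta$ relative to $1/2-\Delta$. Given the set $O$ of arms carrying a type, the play has density $\Lambda_O=\prod_{j\in O}\Lambda_j$ with respect to $\mathbb P_0$.

Under $\mathbb P_0$, the factor contributed by one reward has conditional mean 1 and conditional second moment at most $e^{24\Delta^2}$. Therefore $\mathbb E_0[\Lambda_O\Lambda_{O'}]\le\alpha^{|O\cap O'|}$.

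Let $O'$ be an independent copy of $O$. It contains a given set of $q$ arms with probability at most $(m/(K-1))^q$. Expanding over the subsets of $O$, we find

$$\mathbb E\,\alpha^{|O\cap O'|}\le\Big(1+\frac{\alpha m}{K-1}\Big)^m\le e^{10/\sqrt m}.$$

The $\chi^2$ divergence of the law of the play from $\mathbb P_0$ is thus at most $e^{10/\sqrt m}-1$. For large $m$, their total variation distance is at most $1/100$.

By the hypothesis on the forecaster, $\mathbb E_0\sum_{j\ge2}T_j\le\min(R/\Delta,n)\le KN/20000$. Hence, in the random game, $\sum_{j\ge2}T_j\le KN/200$ with probability at least $0.98$. On that event, at most one blank arm in a hundred is drawn $N$ times or more. Consequently $\mathbb P(T_J\ge N)\le0.03$.

**Third step: Adding one survivor.**

Suppose that $\mathbb P(G)<1/2$. Consider a configuration and a play with no survivor, an absent type $\theta$, and a blank arm $j$ with $T_j<N$. In the configuration $\omega^{\theta,j}$, the same play has $\theta$ as its only survivor. By (14), the joint probability is multiplied by $\Lambda_j/\nu(\omega)$.

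This map is injective, because the survivor identifies $\theta$ and $j$. If $m'$ is the number of absent types, it follows that

$$1\ge\mathbb E\big[\mathbb 1_{G^c}\,m'\,\mathbb 1_{T_J<N}\,\Lambda_J\big].$$

For large $m$, we have $\mathbb P(m'<m/4)\le1/100$. Lemma 11 gives $\mathbb P\big(T_J<N,\ \Lambda_J<1/(100\alpha)\big)\le1/100$. Together with the second step, these bounds yield

$$1\ge0.45\cdot\frac m4\cdot\frac1{500\sqrt m},$$

which is false for large $m$. Thus $\mathbb P(G)\ge1/2$ and $\mathbb ER_n\ge\Delta n/4$. ∎
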